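# THE PRICE OF HAVING NO COMPLETE CASES IN HIGH-DIMENSIONAL LINEAR REGRESSION WITH BLOCKWISE MISSING DATA

Claude

*Autonomous unpublished manuscript*

*Abstract:* Existing theory suggests that sparse regression with blockwise missing covariates can reach complete-data accuracy without any complete case. We show that this depends on an upper bound for the design eigenvalues, which is unnecessary with complete data, and we find the minimax rates when the bound is removed. We consider a fixed number of sources of comparable size, missing completely at random in balanced groups, with every two sources observed together and no sample complete. Variances are bounded, the smallest design eigenvalue is bounded below, and the sparsity $s$ lies between a constant and $p^\gamma$, $\gamma<1/2$. With $n$ supervised and $N$ unsupervised samples, the squared error for the coefficient vector has order $s\log p/n+s^2\log p/(n+N)$, truncated at one. When $s\log p/n$ is small and the design covariance is known, the optimal confidence interval for one coefficient has length of order $s^{1/2}(\log p)^{1/4}n^{-1/2}$. Hence no number of unsupervised samples restores uniform root-$n$ inference. Both rates are special cases of matching upper and lower bounds indexed by the collinearity between sources.

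## 1. Introduction

Studies that combine imaging, genomic and clinical measurements seldom collect all of them from the same subject. The covariates are then missing in blocks, and there may be no complete record. The measurements can also be strongly correlated, both within and between sources. This paper determines what these two features cost when they occur together.

We consider the model
$$Y=X^\top\beta+\epsilon, \tag{1.1}$$
where $X\in\mathbb R^p$ is centered with covariance $\Sigma$, the error $\epsilon$ is centered and independent of $X$, and $\|\beta\|_0\le s$. The covariates are partitioned into sources $\mathcal I_1,\dots,\mathcal I_S$. The samples are independent and fall into $R$ groups. Group $r$ records the sources in $O_r\subseteq[1:S]$. It contains $n_r$ supervised samples, which include $Y$, and $N_r$ unsupervised samples, which do not. Group membership is fixed in advance, so the data are missing completely at random (MCAR). Put $n=\sum_r n_r$ and $N=\sum_r N_r$.

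Xue, Ma and Li (2021) study this problem by blockwise imputation. They give the squared error bound $s\log p/n+s^3\log p/(n+N)$ and, for large $N$, asymptotically normal estimators of single coefficients. They emphasize that complete cases are not required. Their condition (A3) asks that $\Sigma^{-1}$ be sparse and that the eigenvalues of $\Sigma$ be bounded on both sides. The upper bound excludes pervasive common factors, including the exchangeable design of their simulations as its dimension grows. We ask how far their conclusions extend without it.

Let $D$ be the block-diagonal matrix that keeps the within-source entries of $\Sigma$. The answer depends on the collinearity index
$$\kappa(\Sigma)=\max_{v\ne0}\frac{v^\top Dv}{v^\top\Sigma v}\le\frac{\lambda_{\max}(\Sigma)}{\lambda_{\min}(\Sigma)}.$$
For an example, let three sources carry large factors with $F_1+F_2+F_3=0$. In a complete case, summing over the sources cancels the factors and exposes what lies beneath them. No incomplete case allows this cancellation.

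### 1.1 Related Works

Methods for blockwise missing regression include those of Yu et al. (2020), Xue and Qu (2021), and Song, Lin and Zhou (2024). Cheng, Cheng and Duchi (2023) give local asymptotic lower bounds in fixed dimension. The closest work is Risebrow and Berrett (2026), who obtain minimax rates for the coefficient vector with the design eigenvalues treated as constants. For balanced groups that cover all pairs of sources, their sparse rate is the complete-data rate $s\log p/n$.

For entrywise missingness, Loh and Wainwright (2012) and Wang et al. (2019) give estimation bounds. The latter also construct intervals when $\Sigma^{-1}$ is sparse. Our initial estimator is a plug-in Dantzig selector of the kind used there and by Rosenbaum and Tsybakov (2010).

With complete covariates, bias correction is due to Zhang and Zhang (2014), van de Geer et al. (2014), and Javanmard and Montanari (2014). Cai and Guo (2017) find the minimax interval length, which is $n^{-1/2}$ when $\Sigma$ is known. Our lower bounds use their device of mixing over a random support. Chen and Zhang (2023) attain the semi-supervised rate $n^{-1/2}+s\log p/\sqrt{n(n+N)}$ under bounded eigenvalues and a sparse precision row.

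Our correction direction uses approachability (Blackwell, 1956) with exponential weights (Freund and Schapire, 1999). Deshpande et al. (2018) construct debiasing weights sequentially for a different purpose.

### 1.2 Main Contributions

We determine how the minimax rates depend on an upper bound $\kappa$ for $\kappa(\Sigma)$. For bounded $\kappa$ the rates have the familiar forms above, so the contribution is the dependence on $\kappa$.

The table shows squared errors for $\kappa=\infty$ under the conditions of Section 3, with $L=\log p$ and $M=n+N\ge s^2L^2$.

| Data | Vector $\beta$ | One coefficient | One coefficient, sparse $\Sigma^{-1}$ |
|---|---|---|---|
| Complete covariates | $sL/n$ | $1/n$ | $1/n$ |
| No complete cases | $sL\,(1/n+s/M)$ | $s\sqrt L\,(1/n+s/M)$ | $s\,(1/n+s/M)$ |

For $\kappa=\infty$, our results have three consequences in the worst case.

1. Consistent estimation requires $M\gg s^2\log p$, compared with $s\log p$ for complete data.
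2. Root-$n$ inference is impossible, even with known $\Sigma$ and a fixed sparsity $s\ge4S$.
3. For one coefficient and known $\Sigma$, a complete supervised case is worth order $s\sqrt{\log p}$ incomplete ones.

The lower bounds hold for every missing pattern without complete cases. The upper bounds are attained in polynomial time.

### 1.3 Notation

We write $L=\log p$, $M=n+N$, $a\wedge b=\min(a,b)$ and $\|v\|_A^2=v^\top Av$. For a matrix, $\|A\|_\infty$ is its largest absolute entry. The vector $v_{(l)}$ agrees with $v$ on $\mathcal I_l$ and vanishes elsewhere. The indicator vector of a set $T$ is $1_T$, the all-ones vector is $\mathbf 1$, and $e_j$ is a standard basis vector. The sub-Gaussian and sub-exponential norms are $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$.

Constants $c,C>0$ may change between lines. They, and the constants implicit in $\asymp$ and $\gtrsim$, depend only on $S$ and on $c_0,C_0,\gamma$ from Section 3. Throughout, $p$ exceeds such a constant. Finally, set
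$$\eta^2=\frac1n+\frac{\kappa\wedge s}{M},\qquad \mu=\max\Big\{\frac1{s\sqrt L},\sqrt{\frac LM}\Big\},$$
$$\kappa_{\mathcal P}=\kappa\wedge\mu^{-1}=\min\Big\{\kappa,\ s\sqrt L,\ \sqrt{M/L}\Big\},\qquad \kappa_{\mathcal Q}=\kappa\wedge s .$$

## 2. Parameter Estimation using Pairwise Moments

### 2.1 The Initial Estimator

Divide the supervised samples of each group evenly into three folds, and do the same with the unsupervised samples. For each pair $l,l'$, including $l=l'$, fix a group $r(l,l')=r(l',l)$ that records both sources.

Using the first fold, let block $(l,l')$ of $\widehat\Sigma$ be the average of $X_{\mathcal I_l}X_{\mathcal I_{l'}}^\top$ in group $r(l,l')$. Let block $l$ of $\widehat\rho$ be the average of $X_{\mathcal I_l}Y$ over the supervised samples of group $r(l,l)$. The block-diagonal part $\widehat D$ of $\widehat\Sigma$ is positive semidefinite. For a large constant $C_1$, define
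$$\widehat\beta=\arg\min\big\{\|b\|_1:\ \|\widehat\rho-\widehat\Sigma b\|_\infty\le C_1\eta\sqrt L\big\}, \tag{2.1}$$
with $\widehat\beta=0$ if the constraint is infeasible.

### 2.2 Bias-Correction

We need a direction $v$ for which both $\|\Sigma v-e_j\|_\infty$ and $\|v\|_D$ are small. The norm $\|v\|_D$ controls the variance, because the sources enter through different samples.

Form $M_0\asymp M$ disjoint batches from the second fold, each with one sample from every group. Let $\Sigma_i$ be the analogue of $\widehat\Sigma$ computed from batch $i$, so that $E\Sigma_i=\Sigma$. Put
$$A=2\sqrt{C_0\kappa_{\mathcal P}},\qquad \zeta=A^{-1}\sqrt{L/M_0},\qquad d_M=C_1\sqrt{L/M},$$
and let $\mathcal U=\{\pm e_1,\dots,\pm e_p\}$. Starting from $z_0=0$, compute
$$u_i=\frac{\sum_{u\in\mathcal U}u\,e^{\zeta u^\top z_{i-1}}}{\sum_{u\in\mathcal U}e^{\zeta u^\top z_{i-1}}},\qquad v_i=\frac{A\,u_i}{\|u_i\|_{\widehat D}+d_M},\qquad z_i=z_{i-1}+e_j-\Sigma_iv_i. \tag{2.2}$$
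Take $\widehat v=M_0^{-1}\sum_{i\le M_0}v_i$. If $\Sigma^{-1}$ is assumed sparse and $\kappa>s$, take instead
$$\widehat v=\arg\min\big\{\|\widehat\Sigma v-e_j\|_\infty:\ \|v\|_1\le C_0\sqrt s\big\}. \tag{2.3}$$

Let $\widetilde\Sigma$ and $\widetilde\rho$ be the moment estimators from the third fold. The corrected estimator is
$$\widetilde\beta_j=\widehat\beta_j+\widehat v^\top(\widetilde\rho-\widetilde\Sigma\widehat\beta). \tag{2.4}$$

## 3. Theoretical Justifications

Fix $C_0\ge12$, $c_0\in(0,1)$ and $\gamma\in(0,1/2)$. For $\kappa\in[1,\infty]$, let $\mathcal P=\mathcal P(s,\kappa)$ be the class of laws (1.1) satisfying the following condition.

**(B1)** $\|v^\top X\|_{\psi_2}\le C_0\|v\|_\Sigma$ for all $v$, $\|Y\|_{\psi_2}\le C_0$, $\max_i\Sigma_{ii}\le C_0$, $\lambda_{\min}(\Sigma)\ge1/C_0$, and $\kappa(\Sigma)\le\kappa$.

Let $\mathcal Q=\mathcal Q(s,\kappa)$ be the subclass in which $\lambda_{\max}(\Sigma)\le\kappa$ and each column of $\Sigma^{-1}$ has at most $s$ nonzero entries. Its members satisfy (A3) and (A4) of Xue, Ma and Li, except that the upper eigenvalue bound may grow.

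The upper bounds use the next condition.

**(B2)** Every two sources belong to a common $O_r$. For all $r$, $n_r\ge c_0n$ and $N_r\ge c_0N$.

The lower bounds use the following one instead.

**(B3)** $S\ge3$, and $O_r\ne[1:S]$ for all $r$. Each source has at least $c_0p$ covariates. Also $4S\le s\le p^\gamma$ and $\kappa\ge36S$.

The simplest pattern covered by both has three sources, with a different one missing in each of three groups. For a sufficiently small constant $c_1\le1$, we also consider the range
$$sL\eta^2\le c_1. \tag{3.1}$$

**Theorem 1.**

(i) *Assume (B2). Use (2.1) if (3.1) holds, and $\widehat\beta=0$ otherwise. For every law in $\mathcal P$, with probability at least $1-C/p$,*
$$\|\widehat\beta-\beta\|_2^2\le C\min\Big\{1,\ \frac{s\log p}{n}+\frac{(\kappa\wedge s)\,s\log p}{n+N}\Big\}.$$

(ii) *Assume (B3). For every estimator, there is a Gaussian law in $\mathcal Q$ under which its squared error is at least $c$ times this minimum, with probability at least $1/2$.*

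Under MCAR and (B2), the factor $s^3$ in the bound of Xue, Ma and Li can therefore be lowered to $s^2$, with neither an upper eigenvalue bound nor a sparse $\Sigma^{-1}$. It cannot be lowered further once eigenvalues of order $s$ are allowed, even if $\Sigma^{-1}$ is sparse. In that case, with $N=0$, their requirement $s\ll\sqrt{n/\log p}$ is necessary for any estimator to be uniformly consistent. Within (3.1), the complete-data rate is attainable exactly when $M\gtrsim(\kappa\wedge s)n$.

For a single coefficient and $\mathcal C\in\{\mathcal P,\mathcal Q\}$, define
$$\psi_{\mathcal C}^2=\kappa_{\mathcal C}\Big(\frac1n+\frac{\kappa\wedge s}{M}\Big)\Big(1+\frac{s^2L^2}{M}\Big). \tag{3.2}$$

**Theorem 2.** *Assume (3.1). Fix $j\in[1:p]$ and $\mathcal C\in\{\mathcal P,\mathcal Q\}$.*

(i) *Under (B2), for every law in $\mathcal C$ and every $x\ge1$,*
$$\Pr\big(|\widetilde\beta_j-\beta_j|>Cx\,\psi_{\mathcal C}\big)\le x^{-2}+C/p.$$

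(ii) *Under (B3), every estimator of $\beta_j$ has error at least $c\,\psi_{\mathcal C}$, with probability at least $2/5$, under some Gaussian law in $\mathcal C$.*

The term $\kappa_{\mathcal C}/n$ does not decrease with $N$. In particular, if $s\to\infty$ and the upper eigenvalue bound in (A3) diverges at any speed, no estimator is uniformly root-$n$ consistent.

The next theorem shows that knowing $\Sigma$ does not remove this term, and measures how many complete cases do.

**Theorem 3.** *Assume (B2), (B3) and $2sL\le c_1n$. Suppose that $\Sigma$ is known, and that $m$ complete supervised samples are added to the data, where $0\le m\le n$. Then both conclusions of Theorem 2 hold over $\mathcal P$, for a suitable estimator in (i), with $\psi_{\mathcal P}$ replaced by*
$$\psi_*=\Big(m+\frac{n}{\kappa\wedge s\sqrt{\log p}}\Big)^{-1/2}.$$

For $m=0$ and $\kappa=\infty$, this is $s^{1/2}(\log p)^{1/4}n^{-1/2}$. The exponent reflects a trade-off. A direction with $\|v\|_D\le A$ adds noise of order $A/\sqrt n$ and can reduce the bias to order $A^{-1}s\sqrt{L/n}$. These balance at $A^2=s\sqrt L$, and the lower bound shows that no other method does better.

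**Remark 1.** Complete data correspond to $S=1$. Then $D=\Sigma$ and $\mathcal P(s,\infty)=\mathcal P(s,1)$. Theorems 1(i) and 2(i) thus give the first row of the table with no bound on $\lambda_{\max}(\Sigma)$.

**Remark 2.** The loss in Theorem 3 is due to the block structure. Suppose instead that each entry is retained independently with probability $\pi$. Let $\check X$ contain the retained entries divided by $\pi$ and zeros elsewhere, and let $w=\Sigma^{-1}e_j$. Then $Yw^\top\check X$ has mean $\beta_j$ and second moment
$$E\{Y^2(w^\top X)^2\}+(\pi^{-1}-1)\sum_iw_i^2E(Y^2X_i^2)\le C/\pi.$$
With known $\Sigma$ and fixed $\pi$, its sample average is root-$n$ consistent over all of $\mathcal P(s,\infty)$.

The terms containing $(\kappa\wedge s)/M$ all come from one reduction. It hides the response of a regression problem among the covariates of a second problem, and multiplies the coefficients by a factor of order $\sqrt g$.

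**Proposition 1.** *Let $J_l\subset\mathcal I_l$ have $k$ elements each, let $J=\bigcup_lJ_l$, and let $1\le g\le k$. Consider any centered Gaussian pair $(X',Y')$, where $X'$ is indexed by $J^c$ and has nonsingular covariance $\Sigma'$. Suppose that $\operatorname{Var}Y'=1$ and that the regression vector $\theta$ satisfies $\nu^2:=\|\theta\|_{\Sigma'}^2\le1/(4g)$. Then there is a centered Gaussian pair $(X,Y)$, with $X_{J^c}=X'$ and $\operatorname{Var}Y=1$, such that the following hold.*

(a) *Its regression vector satisfies $\beta_{J^c}=-\sqrt{g/(4S)}\,(1-g\nu^2/S)^{-1}\theta$.*

(b) *$X_J$ depends on $X'$ only through $\theta^\top X'$. Its covariance $\Sigma_J$ has diagonal entries at most $2$ and satisfies $I\preceq\Sigma_J\preceq(g+1)I$. With $\Sigma^0=\operatorname{diag}(\Sigma',\Sigma_J)$, we have $\frac12\Sigma^0\preceq\Sigma\preceq\frac32\Sigma^0$.*

(c) *For each $O\ne[1:S]$, there is a randomized map that turns a supervised sample of $(X',Y')$ with pattern $O$ into a supervised sample of $(X,Y)$ with pattern $O$. The map does not depend on the law of $(X',Y')$.*

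## 4. Confidence Intervals and Statistical Tests

Fix $\alpha\in(0,1/4]$ and let $p\ge C/\alpha$. In the setting of Theorem 2, with both (B2) and (B3), write $\psi=\psi_{\mathcal C}$. In the setting of Theorem 3, write $\psi=\psi_*$.

**Theorem 4.** *In either setting, the interval of half-length $C\alpha^{-1/2}\psi$ around the estimator has coverage at least $1-\alpha$ over the class. Every interval with this coverage has expected length at least $c\psi$ under some law in the class. Every level-$\alpha$ test of $H_0:\beta_j=0$ has power at most $\alpha+1/8$ at some law in the class with $|\beta_j|\ge c\psi$.*

Inverting the interval gives a level-$\alpha$ test with power at least $1-\alpha$ whenever $|\beta_j|>2C\alpha^{-1/2}\psi$. Thus $\psi$ is also the minimax separation rate.

In the setting of Theorem 3, the length bound is attained at $\beta=0$. An interval that is valid at sparsity $s$ must therefore be long at the least favorable design even when there is no signal.

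## 5. Discussion

Unsupervised samples can repair the loss in estimating the whole vector. For a single coefficient, a loss remains however many are available. This gives a reason to measure every source on a small supervised subsample when the sources may be collinear.

The results are worst-case statements, so a particular design with large $\kappa(\Sigma)$ may be easier. They do not contradict Xue, Ma and Li, since we relax their (A3) and do not impose their conditions (A5) and (A6) on the imputed moments.

The lower bounds apply to any missing-at-random model that includes MCAR, but the upper bounds are proved only under MCAR. The procedures use $s$, $\kappa$ and $C_0$. The intervals are optimal in order and are not based on a limiting distribution. We have not optimized the dependence on $S$.

## Supplementary Material

### S1. Proofs of the Upper Bounds

Assume (B1), (B2) and (3.1). Then $n\ge L/c_1$, so each fold of each group has at least $cn$ supervised samples and at least $cM$ samples in total. By (B1),
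$$\|v\|_D\le\min\{\sqrt\kappa\,\|v\|_\Sigma,\ \sqrt{C_0}\,\|v\|_1\},\qquad \|v\|_2\le\sqrt{C_0}\,\|v\|_\Sigma. \tag{S.1}$$
Since $\|\beta\|_\Sigma^2\le EY^2\le C$, we get $\|\beta\|_2\le C$, $\|\beta\|_1\le C\sqrt s$ and $\|\beta\|_D^2\le C(\kappa\wedge s)$. Products of sub-Gaussian variables are sub-exponential, so for fixed $u,v$,
$$\big\|(u_{(l)}^\top X)(v_{(l')}^\top X)\big\|_{\psi_1}\le C\|u\|_D\|v\|_D,\qquad \big\|(u_{(l)}^\top X)Y\big\|_{\psi_1}\le C\|u\|_D. \tag{S.2}$$

**Lemma 1.** *If $C_1$ is large enough, then with probability at least $1-C/p$ we have $\|\widehat\Sigma-\Sigma\|_\infty\le d_M$, $\|\widehat\rho-\widehat\Sigma\beta\|_\infty\le C_1\eta\sqrt L$, and, for all $v$,*
$$\big|\|v\|_{\widehat D}-\|v\|_D\big|\le d_M\|v\|_1, \tag{S.3}$$
$$|v^\top(\widehat\Sigma-\Sigma)v|\le C\big(d_M\|v\|_1\|v\|_D+d_M^2\|v\|_1^2\big). \tag{S.4}$$

*Proof.* Write $\widehat\rho-\widehat\Sigma\beta=(\widehat\rho-\Sigma\beta)-(\widehat\Sigma-\Sigma)\beta$. The first two claims follow from (S.2), Bernstein's inequality for each block, and a union bound.

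For the others we use the matrix deviation inequality of Liaw et al. (2017). Let $B$ have $m'$ independent isotropic rows with $\psi_2$-norm at most $C_0$, and let $\mathcal T$ be a bounded set with Gaussian width $w(\mathcal T)$. With probability at least $1-2e^{-x^2}$,
$$\sup_{y\in\mathcal T}\big|\|By\|_2-\sqrt{m'}\|y\|_2\big|\le C\Big\{w(\mathcal T)+x\sup_{y\in\mathcal T}\|y\|_2\Big\}.$$
Apply this with $x=\sqrt L$ to the whitened observed covariates of group $r$. Take $\mathcal T$ to be the image of the unit $\ell_1$-ball under the square root of their covariance. Its radius is at most $\sqrt{C_0}$ and its width is at most $C\sqrt L$.

If $\widehat\Sigma^{(r)}$ is the sample second-moment matrix of that group, we obtain
$$\big|\|v\|_{\widehat\Sigma^{(r)}}-\|v\|_\Sigma\big|\le d_M\|v\|_1$$
for all $v$ supported on its observed covariates. Applying this to each $v_{(l)}$ and using the triangle inequality in $\mathbb R^S$ gives (S.3).

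The same display gives $|v^\top(\widehat\Sigma^{(r)}-\Sigma)v|\le2d_M\|v\|_1\|v\|_\Sigma+d_M^2\|v\|_1^2$. Apply this in group $r(l,l')$ to $v_{(l)}+v_{(l')}$ and $v_{(l)}-v_{(l')}$, whose $\Sigma$-norms are at most $2\|v\|_D$. Polarizing and summing over $l,l'$ gives (S.4). ∎

**Proof of Theorem 1(i).** If (3.1) fails, the claim follows from $\|\beta\|_2\le C$. Otherwise, work on the event of Lemma 1 and put $v=\widehat\beta-\beta$.

Since $\beta$ is feasible, $\|\widehat\beta\|_1\le\|\beta\|_1$. Hence $\|v\|_1\le2\sqrt s\|v\|_2\le C\sqrt s\|v\|_\Sigma$, and (S.1) gives $\|v\|_D\le C\sqrt{\kappa\wedge s}\,\|v\|_\Sigma$. By (3.1), the right side of (S.4) is at most $\frac12\|v\|_\Sigma^2$ when $c_1$ is small. Therefore
$$\tfrac12\|v\|_\Sigma^2\le v^\top\widehat\Sigma v\le2C_1\eta\sqrt L\,\|v\|_1\le C\eta\sqrt{sL}\,\|v\|_\Sigma .$$
It follows that
$$\|\widehat\beta-\beta\|_\Sigma\le C\eta\sqrt{sL},\qquad\|\widehat\beta-\beta\|_1\le Cs\eta\sqrt L,\qquad\|\widehat\beta\|_D^2\le C(\kappa\wedge s). \tag{S.5}$$
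The last bound uses (S.1), $\|\widehat\beta\|_\Sigma\le C$ and $\|\widehat\beta\|_1\le C\sqrt s$. The first bound and (S.1) prove the claim. ∎

**Lemma 2.** *For a law in $\mathcal C\in\{\mathcal P,\mathcal Q\}$, with probability at least $1-C/p$,*
$$\|\widehat v\|_D\le C\sqrt{\kappa_{\mathcal C}},\qquad\|\Sigma\widehat v-e_j\|_\infty\le C\sqrt{\kappa_{\mathcal C}}\,\mu .$$

*Proof.* Condition on the first fold, on the event of Lemma 1. Consider first the recursion (2.2). Since $\|u_i\|_1\le1$, (S.3) gives
$$\|u_i\|_D\le\|u_i\|_{\widehat D}+d_M\le\|u_i\|_D+2d_M.$$
Thus $\|v_i\|_D\le A$ and $\|\widehat v\|_D\le A$.

We claim that
$$u_i^\top(e_j-\Sigma v_i)\le CA\mu. \tag{S.6}$$
With $y=\|u_i\|_\Sigma$, the left side is at most
$$y\Big\{\sqrt{C_0}-\frac{Ay}{\|u_i\|_D+2d_M}\Big\}.$$
This is at most $\sqrt{C_0}\,y$, and it is positive only if $Ay<\sqrt{C_0}(\|u_i\|_D+2d_M)$. Suppose that this inequality holds.

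- If $\kappa_{\mathcal P}=\kappa$, then $\sqrt{C_0}\|u_i\|_D\le Ay/2$. Hence $y\le Cd_M/A\le CA\mu$.
- If $\kappa_{\mathcal P}=1/\mu$, then $\|u_i\|_D\le\sqrt{C_0}$ gives $y\le C/A\le CA\mu$.

This proves (S.6).

Let $\Phi_i=\sum_{u\in\mathcal U}e^{\zeta u^\top z_i}$, and let $E_{i-1}$ denote expectation given the earlier batches. For $u\in\mathcal U$, (S.2) shows that $u^\top(e_j-\Sigma_iv_i)$ has conditional $\psi_1$-norm at most $CA$. Since $\zeta A=\sqrt{L/M_0}$ is small,
$$E_{i-1}e^{\zeta u^\top(e_j-\Sigma_iv_i)}\le1+\zeta u^\top(e_j-\Sigma v_i)+CL/M_0.$$
Multiply by $e^{\zeta u^\top z_{i-1}}$, sum over $u$, and use (S.6). This gives
$$E_{i-1}\Phi_i\le\Phi_{i-1}(1+C\zeta A\mu+CL/M_0).$$
Now $\Phi_0=2p$ and $\Phi_{M_0}\ge\exp(\zeta\|z_{M_0}\|_\infty)$. By Markov's inequality, with probability at least $1-1/p$,
$$\|z_{M_0}\|_\infty/M_0\le CA\mu+CL/(\zeta M_0)\le CA\mu.$$

Finally,
$$e_j-\Sigma\widehat v=\frac{z_{M_0}}{M_0}+\frac1{M_0}\sum_i(\Sigma_i-\Sigma)v_i.$$
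Each coordinate of the sum is a martingale whose increments have conditional $\psi_1$-norm at most $CA$. Its moment generating function at $\pm\zeta$ is thus at most $e^{CL}$. A union bound shows that the last term has supremum norm at most $CA\sqrt{L/M_0}\le CA\mu$, with probability at least $1-2/p$. This proves the lemma for $\mathcal P$.

For $\mathcal Q$ with $\kappa\le s$, the claim follows from $\kappa_{\mathcal P}\le\kappa=\kappa_{\mathcal Q}$. For $\kappa>s$, the vector $\Sigma^{-1}e_j$ is feasible in (2.3). Hence $\|\Sigma\widehat v-e_j\|_\infty\le2C_0\sqrt s\,d_M$, and $\|\widehat v\|_D\le C\sqrt s$ by (S.1). ∎

**Proof of Theorem 2(i).** From (2.4),
$$\widetilde\beta_j-\beta_j=(e_j-\Sigma\widehat v)^\top(\widehat\beta-\beta)+\widehat v^\top\big\{(\widetilde\rho-\Sigma\beta)-(\widetilde\Sigma-\Sigma)\widehat\beta\big\}.$$
Condition on the first two folds, on the events of Lemmas 1 and 2. By (S.5), the first term is at most
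$$C\sqrt{\kappa_{\mathcal C}}\,\eta\,\mu s\sqrt L=C\sqrt{\kappa_{\mathcal C}}\,\eta\max\{1,sL/\sqrt M\}\le C\psi_{\mathcal C}$$
in absolute value. The second term is a sum of at most $S^2+S$ centered averages. By (S.2) and (S.5), its variance is at most
$$C\|\widehat v\|_D^2\big(1/n+\|\widehat\beta\|_D^2/M\big)\le C\kappa_{\mathcal C}\eta^2.$$
Chebyshev's inequality completes the proof. ∎

**Proof of the upper bound in Theorem 3.** If $m\ge n/(\kappa\wedge s\sqrt L)$, average $Ye_j^\top\Sigma^{-1}X$ over the complete samples. This estimator is unbiased and has variance at most $C/m\le C\psi_*^2$.

Otherwise, run (2.1), (2.2) and (2.4) with every covariance estimate replaced by $\Sigma$, and with $M=M_0=\lceil s^2L^2n\rceil$ in the tuning parameters. The preceding proofs apply, with all covariance errors equal to zero. Here $\eta^2\le2/n$ and $\kappa_{\mathcal P}=\kappa\wedge s\sqrt L$, so $\psi_{\mathcal P}\le C\psi_*$. ∎

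### S2. Proof of Proposition 1

Let $\Pi=I_S-\mathbf 1\mathbf 1^\top/S$. The absence of complete cases enters all our lower bounds through one fact. Although $\Pi\mathbf 1=0$,
$$\Pi_{OO}\succeq S^{-1}I\succeq S^{-2}\mathbf 1\mathbf 1^\top\quad\text{for every }O\ne[1:S]. \tag{S.7}$$
Indeed, the smallest eigenvalue of $\Pi_{OO}$ is $1-|O|/S$.

*Construction.* Put $\phi=1-g\nu^2/S\in[3/4,1]$. Independently of $X'$, draw
$$H^0\sim N\big(0,\ g\Pi+I-g\nu^2S^{-2}\mathbf 1\mathbf 1^\top\big).$$
This covariance has eigenvalue $\phi$ along $\mathbf 1$ and $g+1$ on the orthogonal complement. Draw also independent vectors $W_l\sim N(0,I_k-\mathbf 1\mathbf 1^\top/k)$, and set
$$H=H^0+\frac{\sqrt g}{S}(\theta^\top X')\mathbf 1,\qquad X_{J_l}=\frac{H_l}{\sqrt k}\mathbf 1+W_l,\qquad Y=\frac{\mathbf 1^\top H^0}{2\phi\sqrt S}+\epsilon .$$
The first term of $Y$ has variance $1/(4\phi)\le1/3$. Choose the independent Gaussian error $\epsilon$ so that $\operatorname{Var}Y=1$.

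*Part (a).* This follows from $\mathbf 1^\top H^0=k^{-1/2}\sum_{i\in J}X_i-\sqrt g\,\theta^\top X'$.

*Part (b).* We have $\operatorname{Cov}H=g\Pi+I$. Hence $\Sigma_J$ has eigenvalues $1$ and $g+1$, and diagonal entries at most $1+g/k\le2$. The variance of $u^\top H$ explained by $X'$ is
$$g\nu^2(\mathbf 1^\top u)^2/S^2\le\|u\|_2^2/4\le\operatorname{Var}(u^\top H)/4.$$
So linear functions of $X_J$ and of $X'$ have absolute correlation at most $1/2$. This gives the comparison with $\Sigma^0$.

*Part (c).* The remaining covariances are
$$\operatorname{Cov}(H,Y)=\frac{\mathbf 1}{2\sqrt S},\qquad\operatorname{Cov}(X',Y)=0,\qquad\operatorname{Cov}(X',H)=\frac{\sqrt g}{S}\operatorname{Cov}(X',Y')\mathbf 1^\top.$$
Independently of $(X',Y')$, draw a centered Gaussian pair $(U,U_0)$ with
$$\operatorname{Cov}U=g(\Pi_{OO}-S^{-2}\mathbf 1\mathbf 1^\top)+I,\qquad\operatorname{Var}U_0=1,\qquad\operatorname{Cov}(U,U_0)=\frac{\mathbf 1}{2\sqrt S}.$$
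By (S.7), $\operatorname{Cov}U\succeq I$. The cross-covariance has norm at most $1/2$, so this pair exists. Comparing covariances shows that
$$\big(X',\ U+S^{-1}\sqrt g\,Y'\mathbf 1,\ U_0\big)\quad\text{has the law of}\quad(X',H_O,Y).$$
Generating $W_l$ for $l\in O$ completes the map. It uses only $Y'$ and fresh randomness, and it leaves the observed part of $X'$ unchanged. ∎

### S3. A Testing Problem

Assume (B3). Put $k=\lfloor s/(4S)\rfloor\ge s/(8S)$ and $q=Sk$, so that $q\asymp s$ and $3q+1\le s$. In each $\mathcal I_l\setminus\{j\}$, choose disjoint sets $K_l,J_l,J_l'$ with
$$|K_l|=K=\lfloor c_0p/2\rfloor,\qquad|J_l|=|J_l'|=k.$$

For the rest of this section assume (3.1), and let $1\le h\le\kappa_{\mathcal P}$. Set $\omega=0$ if $M\ge s^2L^2$, and $\omega=1$ otherwise. Then
$$h\mu\le1,\qquad sh\mu^2\le1. \tag{S.8}$$
The first inequality is immediate. If $\omega=0$, the second follows from $s\mu\le1$. If $\omega=1$ and $\kappa\le s$, it follows from $\kappa sL/M\le1$. If $\omega=1$ and $\kappa>s$, then (3.1) again gives $s\mu\le1$.

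For a small constant $\delta\le1/8$, define
$$t=\sqrt{\delta L/n},\qquad\lambda=\sqrt{\delta h}\,\mu,\qquad b=tq\lambda.$$
Then $qt^2\le\delta$ and $q\lambda^2\le\delta$, and
$$b^2=\frac{\delta^2hq^2\mu^2L}{n}\asymp\frac hn\Big(1+\frac{s^2L^2}{M}\Big). \tag{S.9}$$

Let $Z$ be a standard Gaussian vector indexed by $\bigcup_lK_l$. Let $G$ and $\xi$ be standard Gaussian scalars, and let $F\sim N(0,\Pi)$. Put $V=\sqrt hF+G\mathbf 1$, so that $\sum_lV_l=SG$.

- **Null.** The variables $Z,G,\xi,F$ and $Y\sim N(0,1)$ are independent.
- **Alternative $T$.** Here $T$ contains $k$ elements of each $K_l$. The pair $(Z,G)$ is jointly Gaussian with $\operatorname{Cov}(Z,G)=-\omega\lambda1_T$, and $(Z,G)$, $\xi$, $F$ are independent. The response is
$$Y=t(1_T^\top Z+q\lambda G)+\epsilon. \tag{S.10}$$

The signal in (S.10) has variance
$$\nu^2=qt^2\{1+(1-2\omega)q\lambda^2\}\le2qt^2,$$
which does not depend on $T$. The independent Gaussian error is scaled so that $\operatorname{Var}Y=1$.

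A *latent sample* with pattern $O$ consists of $(Z,\xi,V_O)$, together with $Y$ if it is supervised. Let $\mathbb P_0$ be the null law of all $M$ latent samples. Let $\overline{\mathbb P}$ be their law when $T$ is drawn uniformly, once for the whole data set.

**Lemma 3.** *If $\delta$ is small enough, then $\mathrm{TV}(\mathbb P_0,\overline{\mathbb P})\le1/8$. When $\omega=0$, this remains true after adding $m\le n/h$ supervised latent samples with $O=[1:S]$.*

*Proof.* We first record a Gaussian identity. Let $U_1,U_2$ be independent centered Gaussian vectors with nonsingular covariances $\Gamma_1,\Gamma_2$. Fix $y$, and let $\ell_x$ be the likelihood ratio of the Gaussian law with the same marginals and cross-covariance $xy^\top$. Put
$$a(x,x')=(x^\top\Gamma_1^{-1}x')(y^\top\Gamma_2^{-1}y).$$
If $a(x,x)<1$ and $a(x',x')<1$, then
$$E(\ell_x\ell_{x'})=\{1-a(x,x')\}^{-1}. \tag{S.11}$$
To see this, whiten both vectors. The two alternative covariances become $I+\Delta$ and $I+\Delta'$, where $\Delta$ and $\Delta'$ have operator norm below one. Gaussian integration gives $\det(I-\Delta\Delta')^{-1/2}$. The matrix $\Delta\Delta'$ is block diagonal, with two blocks of rank at most one and trace $a(x,x')$. This proves (S.11).

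Let $\tau_O=\mathbf 1^\top(\operatorname{Cov}V_O)^{-1}\mathbf 1$. This is the squared multiple correlation of $G$ with $V_O$, so $\tau_O\le1$. For incomplete $O$, (S.7) gives $\tau_O\le S^2/h$. We may ignore $\xi$, which is independent of the other variables under every hypothesis. Fix $T,T'$ and write $\iota=|T\cap T'|$.

*Case $\omega=0$.* Unsupervised samples have the same law under all hypotheses. For a supervised sample, apply (S.11) with $U_1=(Z,V_O)$, $U_2=Y$, $x=(t1_T,b\mathbf 1)$ and $y=1$. Then
$$a=t^2\iota+b^2\tau_O\in[0,2\delta].$$
Here $b^2\le\delta^2h/n$ by (S.9). The sum of $a$ over all samples is therefore at most
$$(n+m)t^2\iota+b^2(nS^2/h+m)\le2\delta L\iota+(S^2+1)\delta^2.$$

*Case $\omega=1$.* Now $\operatorname{Cov}(Y,G)=t(-q\lambda+q\lambda)=0$, so $(V,Y)$ has its null law. Apply (S.11) with $U_1=Z$, $U_2=(V_O,Y)$, $x=1_T$ and $y=(-\lambda\mathbf 1,\ t(1-q\lambda^2))$. For an unsupervised sample, omit the last coordinate. Then
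$$0\le a\le\iota(\lambda^2\tau_O+t^2)\le2\delta,$$
and the term $t^2$ is absent for unsupervised samples. Since $M\mu^2=L$, the sum of $a$ is at most $(S^2+1)\delta L\iota$.

In both cases $(1-a)^{-1}\le e^{2a}$. Averaging over independent uniform $T,T'$ gives
$$1+\chi^2(\overline{\mathbb P},\mathbb P_0)\le e^{4S^2\delta^2}\,E\,p^{4S^2\delta\iota}.$$
The overlap $\iota$ is a sum of $S$ independent hypergeometric variables. The moment generating function of each is at most that of $\mathrm{Bin}(k,k/K)$ (Hoeffding, 1963, Theorem 4). Hence the right side is at most
$$\exp\big(4S^2\delta^2+Sk^2p^{4S^2\delta}/K\big).$$
Choose $\delta$ with $4S^2\delta<1-2\gamma$ and $4S^2\delta^2\le1/40$. For large $p$ we obtain $\chi^2\le1/16$, and so $\mathrm{TV}\le\frac12\sqrt{\chi^2}\le1/8$. ∎

We now turn the latent variables into covariates in two ways. In both, $X_j=\xi$, and unspecified covariates are independent standard Gaussians.

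- **Design for $\mathcal P$.** Set $X_i=Z_i+\lambda(V_l+\xi)$ for $i\in K_l$.
- **Design for $\mathcal Q$,** used when $h\le k$. Set $X_i=Z_i$ for $i\in K_l$, and $X_{J_l'}=k^{-1/2}(V_l+\xi)\mathbf 1+W_l'$. The vectors $W_l'\sim N(0,I_k-\mathbf 1\mathbf 1^\top/k)$ are independent of each other and of everything else.

A sample with pattern $O$ is a fixed function of the latent sample and independent noise. Thus Lemma 3 applies to the observed data.

**Lemma 4.** *In both designs, $\beta=0$ under the null, while $\beta_j=-b$ and $\|\beta\|_0\le2q+1$ under every alternative. Under all hypotheses,*
$$\lambda_{\min}(\Sigma)\ge1/6,\qquad\max_i\Sigma_{ii}\le6,\qquad\kappa(\Sigma)\le36h.$$
*In the design for $\mathcal Q$, also $\lambda_{\max}(\Sigma)\le6Sh$. In that design, outside a set of $2q+1$ indices containing the support of $\beta$, each covariate is independent of all others.*

*Proof.* In the first design, $1_T^\top X=1_T^\top Z+q\lambda(G+\xi)$. So (S.10) reads $Y=t1_T^\top X-bX_j+\epsilon$.

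In the second design, put $J'=\bigcup_lJ'_l$. Then $G=S^{-1}k^{-1/2}1_{J'}^\top X-X_j$ and $Y=t1_T^\top X+bG+\epsilon$. The exceptional set is $T\cup J'\cup\{j\}$. This proves the claims about $\beta$ and independence.

Consider next the null covariance. Given $v$, put $u_l=\lambda\sum_{i\in K_l}v_i$ in the first design and $u_l=k^{-1/2}\sum_{i\in J'_l}v_i$ in the second. Then
$$v^\top X=\Xi+u^\top(V+\xi\mathbf 1)+v_j\xi,$$
where $\Xi$ is a sum of independent source-specific terms and is independent of $(V,\xi)$. Moreover,
$$\operatorname{Var}\Xi+\|u\|_2^2+v_j^2\ge\|v\|_2^2,$$
with equality in the second design.

Let $\sigma=\mathbf 1^\top u$. We have $\|u\|_2^2=\|\Pi u\|_2^2+\sigma^2/S$ and $\sigma^2+(v_j+\sigma)^2\ge(\sigma^2+v_j^2)/3$. Therefore
$$\|v\|_\Sigma^2=\operatorname{Var}\Xi+h\|\Pi u\|_2^2+\sigma^2+(v_j+\sigma)^2\ge\operatorname{Var}\Xi+\tfrac13(\|u\|_2^2+v_j^2).$$
Adding the variances source by source gives
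$$\|v\|_D^2\le\operatorname{Var}\Xi+(h+3)\|u\|_2^2+2v_j^2.$$
Under the null, it follows that $\lambda_{\min}(\Sigma)\ge1/3$ and $\kappa(\Sigma)\le12h$. In the second design, the expression for $\|v\|_\Sigma^2$ also gives $\lambda_{\max}(\Sigma)\le h+3S\le4Sh$.

The variances are at most $1+\lambda^2(h+2)\le4$ in the first design, by (S.8). They are at most $1+(h+2)/k\le4$ in the second.

Under an alternative, only $\operatorname{Cov}(Z,G)$ changes, and its norm is at most $\sqrt q\,\lambda\le1/2$. So the covariance of $X$ lies between $1/2$ and $3/2$ times its null value in the semidefinite order. The same then holds for $D$, and the stated bounds follow. ∎

### S4. Proofs of the Lower Bounds

Put
$$g=\max\{1,(\kappa\wedge s)/(36S)\}.$$
Then $g\asymp\kappa\wedge s$, $g\le k$ and $g\le\kappa/(36S)$. We apply Proposition 1 with this $g$ and the sets $J_l$ chosen in Section S3.

**Proof of Theorem 1(ii).** By the sparse Varshamov–Gilbert bound (Massart, 2007, Lemma 4.10), there is a family of $k$-subsets of $K_1$ with pairwise symmetric differences at least $k/2$ and log-cardinality at least $ck\log(K/k)\ge ckL$.

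For $T$ in this family, take standard Gaussian covariates, regression vector $\theta_T=\nu k^{-1/2}1_T$ with $\nu^2\le1/4$, and Gaussian error of variance $1-\nu^2$. Squared distances between these vectors are at least $\nu^2/2$. The Kullback–Leibler divergence between two such laws is at most $2\nu^2$ per supervised sample, and zero per unsupervised sample.

First take $\nu^2=\delta'\min\{1,kL/n\}$, with $\delta'$ a small constant. By Fano's inequality, every rule for identifying $T$ has average error probability at least $1/2$. These laws belong to $\mathcal Q$, so we obtain the lower bound $c\min\{1,sL/n\}$.

Next take $\nu^2=\delta'\min\{1/g,kL/M\}$, with covariates indexed by $J^c$. The same conclusion about $T$ now holds even if all $M$ samples are supervised. Apply Proposition 1. By part (c), data from the new laws can be simulated from those $M$ samples, discarding $N$ of the responses. So $T$ is no easier to identify under the new laws.

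By part (a), the squared separation of the new regression vectors is at least
$$g\nu^2/(8S)\gtrsim\min\{1,(\kappa\wedge s)sL/M\}.$$
By part (b), the new laws belong to $\mathcal Q$. In particular, their regression vectors and all dependence among their covariates are confined to $T\cup J$, which has at most $s$ elements. The larger of the two lower bounds proves the claim. ∎

**Proof of Theorem 2(ii).** Under (3.1), $(\kappa\wedge s)^2\le M/L$, so $\kappa_{\mathcal Q}\le\kappa_{\mathcal P}$. Take
$$h=\max\{1,\kappa_{\mathcal C}/(36S)\}.$$
Then $h\asymp\kappa_{\mathcal C}$, $h\le\kappa_{\mathcal P}$ and $h\le\kappa/(36S)$. If $\mathcal C=\mathcal Q$, also $h\le k$. Use the design for $\mathcal C$.

*First family.* By Lemma 4, the null and all alternatives belong to $\mathcal C$. By Lemma 3, the null and the mixture are within $1/8$ in total variation. By (S.9), their values of $\beta_j$ have squared difference of order
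$$\frac{\kappa_{\mathcal C}}n\Big(1+\frac{s^2L^2}M\Big).$$

*Second family.* Repeat the construction with all $M$ samples supervised. Thus $t^2=\delta L/M$, while $\mu$, $\omega$ and $h$ are unchanged. Delete the independent covariates indexed by $J$. By (3.1), the signal variance satisfies
$$g\nu^2\le2\delta gqL/M\le2\delta\le1/4.$$
Apply Proposition 1 to the null and to every alternative. By Lemma 4 and part (b), the new laws satisfy
$$\lambda_{\min}(\Sigma)\ge\tfrac1{12},\qquad\max_i\Sigma_{ii}\le6,\qquad\kappa(\Sigma)\le3\max\{36h,g+1\}\le\kappa,$$
and $\|\beta\|_0\le3q+1\le s$. In the design for $\mathcal Q$, they also satisfy $\lambda_{\max}(\Sigma)\le\frac32\max\{6Sh,g+1\}\le\kappa$, and all dependence is confined to $3q+1$ covariates. So they belong to $\mathcal C$.

By part (c), the total variation distance remains at most $1/8$. By part (a), $\beta_j=0$ under the null. Since $\nu^2$ does not depend on $T$, the alternatives share one value of $\beta_j$. Its square has order
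$$\frac{\kappa_{\mathcal C}(\kappa\wedge s)}M\Big(1+\frac{s^2L^2}M\Big).$$

*Conclusion.* One of the two families has $\beta_j=0$ under the null and $\beta_j=b_*$ under every alternative, with $|b_*|\ge c\psi_{\mathcal C}$. For any estimator, the probabilities of an error of at least $|b_*|/2$ under the null and under the mixture sum to at least $7/8$. So some law in the family gives this error with probability at least $7/16>2/5$. ∎

**Proof of the lower bound in Theorem 3.** Adding unsupervised samples only helps the estimator, so assume $M\ge s^2L^2n$. Then (3.1) holds, $\omega=0$ and $\kappa_{\mathcal P}=\kappa\wedge s\sqrt L$. With $n/0=\infty$, take
$$h=\max\Big\{1,\ \frac{\min(\kappa_{\mathcal P},n/m)}{36S}\Big\},$$
and use the design for $\mathcal P$.

Since $\omega=0$, all hypotheses have the same law of $X$, so revealing $\Sigma$ gives no information. Since $m\le n/h$, Lemma 3 covers the complete samples. By (S.9),
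$$b^2\asymp h/n\asymp\min\{\kappa_{\mathcal P}/n,\,1/m\}\asymp\psi_*^2.$$
The conclusion of the preceding proof applies with $b_*=-b$. ∎

**Proof of Theorem 4.** Coverage follows from the upper bounds with $x=\sqrt{2/\alpha}$.

For the length bound, use the null and the mixture constructed above, for which $|b_*|\ge c\psi$. Under the null, a valid interval contains $0$ with probability at least $1-\alpha$. It contains $b_*$ with null probability at least $1-\alpha-1/8$. It therefore contains both with null probability at least $3/8$, and its expected length is at least $3|b_*|/8$.

Likewise, a level-$\alpha$ test rejects under the mixture with probability at most $\alpha+1/8$. The same bound then holds under at least one alternative. ∎
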